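# PACE: Constant KL-Regularized Regret against Expert Policies under Arbitrary Environment Evolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for reinforcement learning in changing environments usually limit how much the transitions may change, because without such a limit regret can be exponential in the horizon. We show that the KL-regularized objective needs no such limit. Suppose that episode returns lie in $[0,1]$ and that deviation from a known reference policy is charged at rate $\alpha$. We give an explicit executor, PACE, whose expected regularized regret against each of $N$ expert policies is at most $\alpha e^{1+1/\alpha}\log N$. PACE sees only its own trajectories, while an adaptive adversary may choose a new non-Markov environment in every episode. The bound does not depend on the number of episodes, the horizon, or the sizes of the finite observation and action sets. We also show that, with sufficiently many episodes, the minimax regret is $(c^\star+o(1))\log N$ as $N\to\infty$. Here $c^\star$ is the largest possible loss of an outdated optimal policy per unit of KL divergence visible on its own trajectories. Its worst-case value is $\Theta(\alpha e^{1/\alpha})$ for $\alpha\le 1/2$ and $\Theta(1/\alpha)$ for $\alpha\ge1/2$.

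## 1 Introduction

An agent that reuses learned skills must keep working after the environment has changed. Chen, Zhou and Li (2026) document this problem for web agents. They propose to keep the skill library as a reference policy and to adapt the executor under a KL penalty. Their planner SWOP has dynamic regret $\widetilde O(K^{2/3}(V_K+1)^{1/3})$ over $K$ episodes of a tabular MDP, given the total variation $V_K$ in advance.

This leaves the most severe shifts uncovered. If blockers or layouts change in every episode, then $V_K$ is of order $K$ and the bound is vacuous. The bound also gains nothing from the reference policy, since it does not depend on the strength of the penalty. The basic question is therefore whether anchoring an executor to a prior lets it tolerate more change.

Without an anchor, the outlook is poor. Under arbitrary transitions, even competing with one fixed Markov policy costs $\Omega(\min\{\sqrt{2^HK},K\})$ at horizon $H$ (Tian et al., 2021). An anchor does not obviously help. With stochastic transitions, the regularized optimum can have an unbounded likelihood ratio to the prior, and data drawn from the prior can be polynomially less useful as a result (Liu, 2026).

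We show that the anchor removes the need for a variation budget. For returns in $[0,1]$, the regularized regret against a finite set of experts stays bounded in expectation, however the environment evolves. Our executor, PACE (Prior-Anchored Calibrated Execution), forecasts the value of each action and tilts the prior accordingly. Each expert bets on the forecast errors, and the forecasts are chosen so that the experts' total wealth never grows. A potential function shows that an expert can outperform the executor only by increasing its expected log-wealth.

Our contributions, all for returns in $[0,1]$ and the regularized objective, are the following.

- **Bounded regret.** PACE has expected regret at most $\alpha e^{1+1/\alpha}\log N$, with no stationarity, Markov, realizability or coverage assumption (Theorem 1). Tracking a changing Markov policy costs an amount proportional to the number of local edits it undergoes (Corollary 2).
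- **The exact constant.** The leading constant of the minimax regret, as $N\to\infty$ with enough episodes, is a quantity $c^\star$ defined by transfer between just two environments (Theorem 3).
- **Its size.** We determine the worst case of $c^\star$ up to absolute factors for every $\alpha$. For $\alpha\le1/2$, the constant of PACE is within a factor 12 of it (Theorem 4).

## 2 Related Work

### 2.1 Variation budgets and adversarial transitions

Dynamic-regret analyses charge the learner for the variation of the environment (Besbes et al., 2014; Cheung et al., 2020; Mao et al., 2021), which need not be known (Wei and Luo, 2021). Unrestricted transitions are computationally hard (Abbasi-Yadkori et al., 2013) and, under bandit feedback, statistically hard (Tian et al., 2021). Positive results pay for the total corruption of the transitions (Jin et al., 2023), or pay exponentially in the number of adversarial steps (Schlisselberg et al., 2026). These results concern unregularized reward. We study the regularized objective and leave the transitions unrestricted.

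### 2.2 Fast rates under KL regularization

In stationary problems, KL regularization gives logarithmic regret. Zhao et al. (2025) prove this for MDPs under realizability and Bellman completeness, with bounds that scale with the horizon and an eluder dimension. Ji et al. (2026) give near-optimal bounds for multi-armed bandits. Wu et al. (2025) show that greedy sampling suffices in regularized contextual bandits.

The closest result is due to Wang et al. (2026). For stationary contextual bandits with a realizable class of $N$ reward functions, they obtain the dimension-free high-probability bound $O(\alpha^{-1}e^{2/\alpha}\log K\log(NK/\delta))$. In that one-step setting, Theorem 1 halves the exponent and removes the dependence on $K$. It also holds at every horizon, without stationarity or realizability.

### 2.3 Mixability, betting and information

Under full information, mixable losses admit regret $c\log N$, with an asymptotically optimal constant under regularity conditions (Vovk, 1998; Haussler et al., 1998). Theorem 3 is an analogue for reinforcement learning with bandit feedback.

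Several of our tools come from this literature. Forecasting so that gamblers cannot gain is defensive forecasting (Vovk et al., 2005; Chernov et al., 2010). Proving regret bounds through a special function with concavity properties is the Burkholder method (Foster et al., 2018). The upper bound in Theorem 3 follows the minimax approach to information ratios (Lattimore and György, 2021; Foster et al., 2022). Corollary 2 uses the idea of tracking expert sequences (Herbster and Warmuth, 1998). The new ingredients are the betting rule and its potential, the transfer inequalities, and the lower bounds.

## 3 Problem Setting

### 3.1 Environments and Objective

An episode has $H$ steps. At step $h$ the executor sees an observation $\xi_h$ from a finite set $\Xi$ and chooses an action $\omega_h$ from a finite nonempty set $\Omega(\xi_h)$. The history is $o_h=(\xi_1,\omega_1,\dots,\xi_h)$. The episode ends with a success label $R\in\{0,1\}$, and the trajectory is $\tau=(o_H,\omega_H,R)$.

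A *policy* maps histories to action distributions. An *environment* $M$ specifies the law of each observation, and of $R$, given everything earlier in the episode. Neither has to be Markov. The trajectory law is $P^\pi_M(\tau)=M(\tau)\pi(\tau)$, where $M(\tau)$ and $\pi(\tau)$ are the products of the environment's and the policy's conditional probabilities.

A known reference policy $\rho$ has full support on the available actions. We call $(\Xi,\Omega,H,\rho)$ the *interface*. For $\alpha>0$, the regularized value is

$$
J_M(\pi)=\mathbb E^\pi_M\Big[R-\alpha\sum_{h=1}^H\log\frac{\pi(\omega_h\mid o_h)}{\rho(\omega_h\mid o_h)}\Big].
$$

Logarithms are natural. A return in $[0,1]$ reduces to a binary label by flipping a coin with that mean. For returns in $[0,B]$, replace $\alpha$ by $\alpha/B$ and multiply the bounds by $B$.

We use the standard soft Bellman recursion (Geist et al., 2019). Let $Q_M(o_h,\omega)$ be the conditional mean of the next value, with $R$ as the terminal value, and put

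$$
V_M(o_h)=\alpha\log\sum_\omega\rho(\omega\mid o_h)e^{Q_M(o_h,\omega)/\alpha},\qquad \pi_M=\rho\, e^{(Q_M-V_M)/\alpha}.
$$

These values lie in $[0,1]$. Write $J^\star_M=J_M(\pi_M)$. Telescoping the values gives, for every policy $p$,

$$
J_M^\star-J_M(p)=\alpha\,\mathrm{KL}(P_M^p\,\|\,P_M^{\pi_M}). \tag{1}
$$

### 3.2 Evolution Protocol

There are finitely or countably many experts, with positive prior weights $\mu(i)$ that sum to one. Before episode $k$, an adversary uses the past to choose an environment $M_k$ and a policy $\pi_{i,k}$ for each expert. The learner sees the experts' policies, chooses a policy $p_k$, and observes one trajectory from $P^{p_k}_{M_k}$.

A comparator sequence $\pi^{(1)},\pi^{(2)},\dots$ is *predictable* if each $\pi^{(k)}$ is fixed before episode $k$. The learner need not know it. The regret is

$$
\mathrm{Reg}(K)=\sum_{k=1}^K\big(J_{M_k}(\pi^{(k)})-J_{M_k}(p_k)\big).
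$$

Taking $\pi^{(k)}=\pi_{i,k}$ gives the regret against expert $i$. Taking $\pi^{(k)}=\pi_{M_k}$ gives dynamic regret. Let $\mathfrak R(N,K)$ be the infimum over learners of the supremum, over adversaries with $N$ experts and over $i$, of the expected regret against expert $i$.

### 3.3 The Transfer Constant

Suppose that a policy is optimized for a source environment $\bar M$ and then run in a target environment $M$. The *transfer constant* of the interface is

$$
c^\star=\sup_{M,\bar M}\ \frac{J^\star_M-J_M(\pi_{\bar M})}{\mathrm{KL}\big(P_M^{\pi_{\bar M}}\,\|\,P_{\bar M}^{\pi_{\bar M}}\big)}, \tag{2}
$$

where the supremum is over pairs with a positive finite denominator. The numerator is the gain from relearning. The denominator is the evidence of change on the old policy's own trajectories. If the denominator is zero, so is the numerator, because $\pi_{\bar M}$ has full support.

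## 4 Prior-Anchored Calibrated Execution

### 4.1 Forecasts and Bets

A *forecast* assigns a number $q(o_h,\omega)\in[0,1]$ to each history and action. It induces a value and a policy:

$$
v_h=\alpha\log\sum_\omega\rho(\omega\mid o_h)e^{q(o_h,\omega)/\alpha},\qquad p(\omega\mid o_h)=\rho(\omega\mid o_h)e^{(q(o_h,\omega)-v_h)/\alpha}. \tag{3}
$$

Write $q_h=q(o_h,\omega_h)$ and $v_{H+1}=R$. The forecast error at step $h$ is $v_{h+1}-q_h$. Define

$$
c_\alpha=\alpha e^{1+1/\alpha},\qquad m(v)=e^{1+(1-v)/\alpha},\qquad b(x,v)=\frac{m(v)(x-1)}{m(v)+x-1}.
$$

An expert with policy $\pi$ tracks the likelihood ratio $x_h=\prod_{j\le h}\pi(\omega_j\mid o_j)/p(\omega_j\mid o_j)$, with $x_0=1$. Its wealth is multiplied by $1+t_h$, where

$$
t_h=\frac{b(x_h,q_h)}{c_\alpha}\,(v_{h+1}-q_h). \tag{4}
$$

An expert thus bets that the forecast is too low when it favors the actions taken so far more than the executor does. The stake stays bounded even when $x_h$ is very large. Lemma A.1 shows that $1+t_h>0$.

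### 4.2 The Executor

PACE starts with wealth $W_i=\mu(i)$. Each episode starts with ratios $x_i=1$, open stakes $s_i=0$, and $q_0=0$. At history $o_h$ it does the following.

1. **Price the open bets.** For a trial value $v\in[0,1]$, let $W_i(v)=W_i(1+s_i(v-q_{h-1}))$.

2. **Balance the next bets.** For an action $\omega$ and $q\in[0,1]$, the net stake is
$$
S(\omega,q,v)=\sum_iW_i(v)\,b\Big(\frac{x_i\,\pi_{i,k}(\omega\mid o_h)}{\rho(\omega\mid o_h)e^{(q-v)/\alpha}},\,q\Big).
$$
Let $q(\omega,v)$ be the unique $q\in[0,1]$ such that
$$
S(\omega,q,v)\,(v'-q)\le0\quad\text{for all }v'\in[0,1]. \tag{5}
$$

3. **Make the value consistent.** Let $v_h$ be the smallest solution in $[0,1]$ of
$$
v=\alpha\log\sum_\omega\rho(\omega\mid o_h)e^{q(\omega,v)/\alpha},
$$
and set $q(o_h,\omega)=q(\omega,v_h)$.

4. **Act.** Draw $\omega_h$ from (3). Set $W_i\leftarrow W_i(v_h)$, update $x_i$, and set $s_i\leftarrow b(x_i,q_h)/c_\alpha$.

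When the episode ends, PACE sets $W_i\leftarrow W_i(1+s_i(R-q_H))$.

Lemma A.4 shows that these steps are well defined. Steps 2 and 3 are nested one-dimensional root searches, which we treat as exact. With $N$ experts, one evaluation of $S$ takes $O(N)$ operations. The rule defines a policy at every history, but it is evaluated only along the realized trajectory. It uses no model of the environment and no planning.

## 5 Main Results

We address three questions. **RQ1** asks what can be guaranteed without a variation budget, **RQ2** asks for the optimal regret, and **RQ3** asks how that regret depends on the anchor. The proofs are in Appendices A, B and C, respectively.

### 5.1 RQ1: What Can Be Guaranteed without a Variation Budget?

For a predictable comparator sequence, let $\mu_K$ be the total prior weight of the experts that advise $\pi^{(k)}$ in every episode $k\le K$.

**Theorem 1 (Bounded regret under arbitrary evolution).** Fix any interface, $\alpha>0$, adversary, and predictable comparator sequence.

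(a) For every $K$, PACE satisfies
$$
\mathbb E\,\mathrm{Reg}(K)\le \alpha e^{1+1/\alpha}\;\mathbb E\log(1/\mu_K).
$$
In particular, with a uniform prior on $N$ experts, its expected regret against each of them is at most $c_\alpha\log N$.

(b) If all stakes $s_i$ are halved, then with probability at least $1-\delta$, simultaneously for all $K$,
$$
\mathrm{Reg}(K)\le 2c_\alpha\Big[\log\frac1{\mu_K}+H\big(2+\log(1+1/\alpha)\big)\log\frac1\delta\Big].
$$

The executor's own KL cost is nonnegative. So in the finite case of (a), its expected number of successes is at least that of any expert, minus that expert's total KL penalty, minus $c_\alpha\log N$.

The theorem also bounds the cost of repairing a policy. Let $\pi^{(0)}$ be a known Markov policy, such as the executor used before deployment. For a sequence of Markov policies, an *edit* is a triple $(k,h,\xi)$ with $\pi_h^{(k)}(\cdot\mid\xi)\ne\pi_h^{(k-1)}(\cdot\mid\xi)$.

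**Corollary 2 (Regret per edit).** Suppose that $\rho$ is Markov with all action probabilities at least $\rho_{\min}$. Fix $K$, and let
$$
A=\max_\xi|\Omega(\xi)|,\qquad \iota=\log\big(KH|\Xi|A(2+\alpha)\log(e/\rho_{\min})\big).
$$
There is a finite weighted set of experts for which PACE satisfies
$$
\mathbb E\,\mathrm{Reg}(K)=O\big(c_\alpha(1+A\,\iota\,\mathbb EL)\big)
$$
against every adversary and every predictable sequence of Markov policies. Here $L$ is the number of edits, which the learner does not know.

A fixed Markov policy needs at most $H|\Xi|$ edits. The regret against it is therefore $O(c_\alpha H|\Xi|A\iota)$ under fully adversarial transitions. If the environments are MDPs that change at most $L_0$ times, the expected dynamic regret is $O(c_\alpha H|\Xi|A(1+L_0)\iota)$. The expert set in this corollary is exponentially large.

### 5.2 RQ2: What Is the Optimal Regret?

**Theorem 3 (Exact minimax constant).** Fix any interface and $\alpha>0$.

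(a) For all $N$ and $K$, $\mathfrak R(N,K)\le c^\star\log N$.

(b) For every $0<c<c^\star$ there is a constant $C$, independent of $N$ and $K$, such that $\mathfrak R(N,K)\ge c\log N-C$ whenever $K\ge C\log N$.

Consequently,
$$
\lim_{N\to\infty}\ \sup_K\ \frac{\mathfrak R(N,K)}{\log N}=c^\star .
$$

The adversary in (b) is oblivious and uses only two environments, and one expert is optimal in every episode. Its choices are independent and identically distributed across episodes. By enlarging the first observation, the instance becomes a single stationary environment with $N$ fixed expert policies. In this sense, adversarial evolution and misspecification add nothing to the leading term of the worst-case regret.

### 5.3 RQ3: How Does the Regret Depend on the Anchor?

Let $\bar c(\alpha)$ be the supremum of $c^\star$ over all interfaces.

**Theorem 4 (Size of the transfer constant).** For every $\alpha>0$,
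$$
\max_{0\le v\le1}v\big(e^{(1-v)/\alpha}-1\big)\ \le\ \bar c(\alpha)\ \le\ \alpha e^{1+1/\alpha}.
$$
The lower bound is approached, as $H\to\infty$, by MDPs with three states, two actions and suitable Markov priors. Moreover, for an absolute constant $C$,
$$
\frac{c_\alpha}{12}\le\bar c(\alpha)\le c_\alpha\quad(\alpha\le\tfrac12),\qquad\quad \frac1{4\alpha}\le\bar c(\alpha)\le\frac C\alpha\quad(\alpha\ge\tfrac12).
$$

In the hard instance, a long route used to have a blocker on every page, and the blockers have been removed. The old policy rarely enters the route and leaves it early, so it sees little evidence that the route now works.

## 6 Conclusion

A KL anchor changes what can be learned in an evolving environment. For bounded returns, the expected regularized regret against finitely many experts is bounded independently of the horizon and of the amount of change. Its optimal leading constant is determined by a transfer problem between two environments. An explicit betting rule attains the worst case of that constant within a factor 12 when $\alpha\le1/2$.

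## Limitations

The guarantees concern regularized value relative to the given experts. They bound dynamic regret only when the experts can represent or approximate the optimal policies.

The constant is exponential in the return range divided by $\alpha$. With a reward in $[0,1]$ at every step, as in the analysis of SWOP, it becomes $\alpha e^{1+H/\alpha}$. Theorems 3 and 4 show that such growth is unavoidable for large expert sets. Small or structured classes may admit better bounds.

The running time of PACE grows linearly with the number of experts, so Corollary 2 is not a polynomial-time result. The learner in Theorem 3(a) solves a minimax problem over all trajectories. We have no closed form for $c^\star$, and we report no experiments.

## Appendix A: Regret Analysis of PACE

### A.1 Proof Roadmap

The proof uses a potential $\Phi(x,v)$ of the likelihood ratio and the current forecast. Lemma A.1 controls it when the environment moves, and Lemma A.2 controls it when the executor acts. Together they bound the regret in one episode by the expected growth of log-wealth, for any forecast (Lemma A.3). Lemma A.4 shows that the forecasts of PACE keep total wealth at most one.

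Throughout this appendix, $c=c_\alpha=\alpha m(0)$.

### A.2 The Potential

For $x\ge0$, $m\ge e$ and $v\in[0,1]$, define
$$
\psi(x)=x\log x-x+1,\qquad F(x,m)=(x-1)\log\Big(1+\frac{x-1}{m}\Big),
$$
$$
\Phi(x,v)=(x-1)v+\alpha\psi(x)-\alpha F(x,m(v)).
$$
Note that $m(v)\ge e$ and $\Phi(1,v)=0$.

**Lemma A.1 (Properties of the potential).**

1. $F$ is jointly convex.
2. $\Phi(x,v)\ge(x-1)v$.
3. For $q,v\in[0,1]$, the number $t=b(x,q)(v-q)/c$ satisfies $-1<t\le1/\alpha$, and
$$
\Phi(x,v)\le\Phi(x,q)+c\log(1+t).
$$

*Proof.* (1) The function $f(r)=r\log(1+r)$ has $f''(r)=(1+r)^{-1}+(1+r)^{-2}>0$ for $r>-1$. Hence its perspective $F(x,m)=m\,f((x-1)/m)$ is convex.

(2) We have
$$
\partial_mF=-\frac{(x-1)^2}{m(m+x-1)}\le0 .
$$
It therefore suffices to show that $g(x)=\psi(x)-F(x,e)=x\log x-(x-1)\log(x+e-1)$ is nonnegative. Differentiation gives
$$
g'(x)=\log\frac{x}{x+e-1}+\frac e{x+e-1},\qquad g''(x)=\frac{(e-1)^2-x}{x(x+e-1)^2}.
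$$
So $g'$ increases on $(0,(e-1)^2]$ and vanishes at $1$, which lies in that interval. After $(e-1)^2$ it decreases to its limit $0$. Thus $g'\le0$ on $(0,1]$ and $g'\ge0$ on $[1,\infty)$, which gives $g\ge g(1)=0$.

(3) Since $m'(v)=-m(v)/\alpha$,
$$
\partial_v\Phi=(x-1)-\frac{(x-1)^2}{m(v)+x-1}=b(x,v),\qquad \partial_v^2\Phi=-\frac{b(x,v)^2}{\alpha m(v)}\le-\frac{b(x,v)^2}{c}.
$$
Hence $v\mapsto e^{\Phi(x,v)/c}$ is concave. Its tangent at $q$ gives
$$
0<e^{\Phi(x,v)/c}\le e^{\Phi(x,q)/c}(1+t).
$$
Finally, $|b(x,q)|\le m(q)\le m(0)=c/\alpha$, so $t\le1/\alpha$. ∎

**Lemma A.2 (Action step).** Let $p$ be induced by a forecast, and let $\pi$ be any policy. At every history $o_h$,
$$
\mathbb E_{\omega_h\sim p}\,\Phi(x_h,q_h)\le\Phi(x_{h-1},v_h)+\alpha x_{h-1}\mathrm{KL}(\pi\|\rho)-\alpha\,\mathrm{KL}(p\|\rho),
$$
where the divergences are between the action distributions at $o_h$.

*Proof.* Write $x=x_{h-1}$ and $v=v_h$. Since $p$ has full support, $\mathbb E_p x_h=x$. By (3),
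$$
\mathbb E_p\,m(q_h)=\sum_\omega\rho(\omega\mid o_h)\,e^{1+(1-v)/\alpha}=m(v).
$$
Jensen's inequality and Lemma A.1(1) now give $\mathbb E_pF(x_h,m(q_h))\ge F(x,m(v))$.

The other terms of $\Phi$ satisfy
$$
\mathbb E_p[(x_h-1)q_h]=x\,\mathbb E_\pi q_h-\mathbb E_pq_h,\qquad \mathbb E_p\psi(x_h)=\psi(x)+x\,\mathrm{KL}(\pi\|p).
$$
Again by (3),
$$
\mathbb E_\pi q_h+\alpha\mathrm{KL}(\pi\|p)=v+\alpha\mathrm{KL}(\pi\|\rho),\qquad \mathbb E_pq_h=v+\alpha\mathrm{KL}(p\|\rho).
$$
Substituting these relations into the definition of $\Phi$ gives the claim. ∎

### A.3 Regret and Wealth

**Lemma A.3 (One episode).** For every environment $M$, every forecast with induced policy $p$, and every policy $\pi$,
$$
J_M(\pi)-J_M(p)\le c\,\mathbb E^p_M\log Z,\qquad Z=\prod_{h=1}^H(1+t_h).
$$

*Proof.* Lemma A.1(3) gives $\Phi(x_h,v_{h+1})\le\Phi(x_h,q_h)+c\log(1+t_h)$ on every trajectory. Alternate this inequality with Lemma A.2, starting from $\Phi(1,v_1)=0$. At the end, use $\Phi(x_H,R)\ge(x_H-1)R$. The result is
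$$
\mathbb E_M^p[(x_H-1)R]\le\alpha\sum_{h=1}^H\mathbb E_M^p\big[x_{h-1}\mathrm{KL}(\pi\|\rho)(o_h)-\mathrm{KL}(p\|\rho)(o_h)\big]+c\,\mathbb E_M^p\log Z .
$$
The factors $x_H$ and $x_{h-1}$ turn expectations under $p$ into expectations under $\pi$. Rearranging gives the claim. ∎

**Lemma A.4 (Balanced bets).** PACE is well defined, and $\sum_iW_i\le1$ at all times. The same holds with halved stakes.

*Proof.* By Lemma A.1(3), each $W_i(v)$ is positive and at most $(1+1/\alpha)W_i$. The first argument of $b$ in step 2 equals $\kappa_i\,m(q)$, where
$$
\kappa_i=\frac{x_i\,\pi_{i,k}(\omega\mid o_h)}{\rho(\omega\mid o_h)\,m(v)}\ge0
$$
does not depend on $q$. Therefore
$$
\frac{S(\omega,q,v)}{m(q)}=\sum_iW_i(v)\Big(1-\frac1{1+\kappa_i-1/m(q)}\Big).
$$
The bracket is bounded, so the series converges uniformly and is continuous in $(q,v)$. It is strictly decreasing in $q$, because $m$ is.

Condition (5) thus has exactly one solution. It is the root of $S$ if there is one, $0$ if $S$ is negative throughout, and $1$ if $S$ is positive throughout. The map $v\mapsto q(\omega,v)$ has a closed graph and compact codomain, so it is continuous. The right side of the equation in step 3 is then a continuous map of $[0,1]$ into itself, and it has a smallest fixed point.

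Settling the bets of step $h$ changes total wealth by $S(\omega_h,q_h,v_h)(v_{h+1}-q_h)/c$, or by half of this with halved stakes. By (5), the change is nonpositive for every value of $v_{h+1}$. ∎

### A.4 Proof of Theorem 1

Let $\mathbb E_k$ denote expectation given everything fixed before episode $k$. Let $r_k=J_{M_k}(\pi^{(k)})-J_{M_k}(p_k)$, and let $Z_k$ be the product in Lemma A.3 for $\pi^{(k)}$. That lemma gives $r_k\le c\,\mathbb E_k\log Z_k$.

**Part (a).** Each expert that advises $\pi^{(k)}$ has its wealth multiplied by $Z_k$ in episode $k$. Lemma A.4 gives $\mu_K\prod_{k\le K}Z_k\le1$ on every outcome. Taking logarithms and expectations proves (a).

**Part (b).** Let $\lambda=1/(2+\log(1+1/\alpha))$. We first show that
$$
(1+t/2)^{-\lambda}\le1-\tfrac\lambda2\log(1+t)\qquad(-1<t\le1/\alpha). \tag{6}
$$
Put $y=\frac12\log(1+t)$, so that $1+t/2=e^y\cosh y$.

If $y\le0$, then $(1+t/2)^{-1}=1-\tanh y\le1-y$. Since $(1-y)^\lambda\le1-\lambda y$, (6) follows.

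If $y>0$, integrating $\tanh s\ge s/(1+s)$ gives $\log\cosh y\ge y^2/(2+2y)\ge\lambda y^2$. Since $\lambda y\le1/2$, we obtain $(1+t/2)^{-\lambda}\le e^{-\lambda y-\lambda^2y^2}\le1-\lambda y$.

With halved stakes, the wealth multiplier is $Z'_k=\prod_h(1+t_h/2)$. The AM–GM inequality and (6) give
$$
(Z_k')^{-\lambda/H}\le\frac1H\sum_h(1+t_h/2)^{-\lambda}\le1-\frac\lambda{2H}\log Z_k .
$$
Hence $\mathbb E_k(Z_k')^{-\lambda/H}\le e^{-\lambda r_k/(2cH)}$. It follows that
$$
\exp\Big(\frac\lambda H\sum_{k\le K}\Big(\frac{r_k}{2c}-\log Z'_k\Big)\Big)
$$
is a nonnegative supermartingale that starts at one. By Ville's inequality, it stays below $1/\delta$ for all $K$ with probability at least $1-\delta$. Combining this with $\mu_K\prod_{k\le K}Z_k'\le1$ proves (b). ∎

### A.5 Proof of Corollary 2

Fix an integer $n\ge3$ and let $\ell=\log(1/\rho_{\min})$. At each edit, round the new action distribution to one whose entries are multiples of $1/n$, moving each entry by at most $1/n$. The rounded sequence is still predictable.

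In any environment, rounding changes the trajectory law by at most $HA/n$ in total variation. It changes each one-step KL cost by at most $A(\ell+\log n)/n$, because $|s\log s-s'\log s'|\le(\log n)/n$ for $s,s'\in[0,1]$ with $|s-s'|\le1/n$. The quantity $R-\alpha\sum_h\mathrm{KL}(\pi\|\rho)(o_h)$ lies in $[-\alpha H\ell,1]$. So the value changes by at most
$$
\frac{HA}{n}\big(1+\alpha H\ell+\alpha\ell+\alpha\log n\big).
$$
This is at most $1/K$ for some $n$ with $\log n=O(\iota)$.

Take one expert for each script of rounded edits, and let $T=KH|\Xi|+1$. Under the prior, each triple $(k,h,\xi)$ is edited independently with probability $1/T$, and the new distribution is uniform on the grid. A script with $L$ edits has weight at least $e^{-1}(T(n+1)^A)^{-L}$. Theorem 1(a) gives
$$
\mathbb E\,\mathrm{Reg}(K)\le1+c\big(1+\mathbb EL\cdot\log(T(n+1)^A)\big),
$$
which is the stated bound. ∎

## Appendix B: The Exact Minimax Constant

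We identify a policy with the array $(p(\tau))_\tau$ and an environment with the array $(M(\tau))_\tau$. Each family of arrays is the convex hull of its finitely many deterministic members (Kuhn, 1953). In these coordinates,
$$
J_M(p)=\sum_\tau M(\tau)p(\tau)\Big(R(\tau)-\alpha\log\frac{p(\tau)}{\rho(\tau)}\Big)
$$
is continuous, concave in $p$, and linear in $M$.

### B.1 Proof of Theorem 3(a)

Fix $c>c^\star$ and $\varepsilon\in(0,1)$. Consider one episode, with advice $\pi_1,\dots,\pi_N$ and a positive probability vector $W$.

Let $\mathcal Z$ be the set of arrays $z=(z_i(\tau))$ such that $p=\sum_iz_i$ is a policy and $z_i\ge\varepsilon p/N$ for all $i$. This set is compact and convex. Define
$$
f(z;i,M)=J_M(\pi_i)-J_M(p)-c\sum_\tau M(\tau)p(\tau)\log\frac{z_i(\tau)}{W_i\,p(\tau)},
$$
where terms with $p(\tau)=0$ are zero. The function $f$ is continuous and convex in $z$, and linear in $M$.

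Take any distribution over pairs consisting of an expert and a deterministic environment. Let $\nu$ be its marginal on experts. For $\nu_i>0$, let $M_i$ be the conditional mean environment, and put $\bar M=\sum_i\nu_iM_i$. Respond with
$$
p=\pi_{\bar M},\qquad z_i(\tau)=p(\tau)\Big((1-\varepsilon)\frac{\nu_iM_i(\tau)}{\bar M(\tau)}+\frac\varepsilon N\Big).
$$
Here $\nu_iM_i=0$ when $\nu_i=0$, and the ratio is read as $1/N$ when $\bar M(\tau)=0$. The mean of $f$ is then at most
$$
\sum_{i:\nu_i>0}\nu_i\Big[J^\star_{M_i}-J_{M_i}(p)-c\,\mathrm{KL}(P^p_{M_i}\|P^p_{\bar M})\Big]-c\,\mathrm{KL}(\nu\|W)-c\log(1-\varepsilon).
$$
Each divergence is finite, and each bracket is nonpositive by (2).

By the minimax theorem for continuous convex–concave functions on compact convex sets, a single $z\in\mathcal Z$ satisfies $f(z;i,M)\le-c\log(1-\varepsilon)$ for all $i$ and all deterministic $M$. By linearity, this holds for every $M$.

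The learner plays the corresponding $p$, observes $\tau$, and updates $W_i\leftarrow z_i(\tau)/p(\tau)$. The result is again a positive probability vector. Starting from uniform weights, the logarithms telescope, and the expected regret against each expert is at most $c\log N-cK\log(1-\varepsilon)$. Let $\varepsilon\to0$ and $c\downarrow c^\star$. ∎

### B.2 Proof of Theorem 3(b)

**Two environments.** Choose $M$ and $\bar M$ whose ratio in (2) exceeds $c$. Define
$$
g(p)=J_M^\star-J_M(p),\qquad \bar g(p)=J^\star_{\bar M}-J_{\bar M}(p),\qquad D(p)=\mathrm{KL}(P^p_M\|P^p_{\bar M}).
$$
Since $D(\pi_{\bar M})<\infty$, we have $M(\tau)=0$ whenever $\bar M(\tau)=0$. Thus
$$
D(p)=\sum_\tau p(\tau)M(\tau)\log\frac{M(\tau)}{\bar M(\tau)}
$$
is linear in $p$ and has a finite maximum $D_{\max}$. Put $2\gamma=g(\pi_{\bar M})-cD(\pi_{\bar M})>0$.

If $\bar g(p)=0$, then (1) shows that $p(\tau)=\pi_{\bar M}(\tau)$ wherever $\bar M(\tau)>0$. In that case $g(p)-cD(p)=2\gamma$. By compactness, $\bar g$ is therefore bounded away from zero on the set $\{g-cD\le\gamma\}$.

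It follows that there is $\theta_0\in(0,1)$ such that $\theta(g-cD)+(1-\theta)\bar g\ge\gamma\theta$ for all policies and all $\theta\le\theta_0$. For larger $\theta$, the left side is at least $-cD_{\max}\theta$. With $C_0=(\gamma+cD_{\max})/\theta_0$, we conclude that
$$
\theta g(p)+(1-\theta)\bar g(p)-c\,\theta D(p)\ \ge\ \gamma\theta-C_0\theta^2\qquad\text{for all }p\text{ and }\theta\in[0,1]. \tag{7}
$$

**The adversary.** Let $\varepsilon=\gamma/(4C_0)\le1/4$, and draw a hidden expert $I$ uniformly. In each episode, flag each expert independently with probability $\varepsilon$. Flagged experts advise $\pi_M$, and the others advise $\pi_{\bar M}$. The environment is $M$ if $I$ is flagged, and $\bar M$ otherwise. Expert $I$ is always optimal, so the regret against it is nonnegative in each episode.

**Keeping the posterior diffuse.** We track the posterior $\nu$ of $I$ given the flags, the trajectories, the learner's randomness, and some extra answers used only in the analysis.

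Before each episode, as long as some index has posterior weight above $\varepsilon$, ask whether $I$ is the smallest such index. Stop the analysis at the first "yes". Each question is answered "yes" with conditional probability above $\varepsilon$, so the expected number of questions is at most $1/\varepsilon$. Each answer lowers the expected entropy of $\nu$ by at most $\log2<1$.

**One episode before stopping.** Now $\max_i\nu_i\le\varepsilon$. Let $\theta$ be the posterior weight of the flagged experts. The fresh flags do not change the posterior, and
$$
\mathbb E\theta=\varepsilon,\qquad \mathbb E\theta^2\le\varepsilon^2+\varepsilon\sum_i\nu_i^2\le2\varepsilon^2 .
$$

Given the flags and the learner's policy $p$, the expected regret is $\theta g(p)+(1-\theta)\bar g(p)$. The expected fall in entropy is the mutual information between $I$ and the trajectory. Mutual information is at most the mean divergence of the conditional laws from any fixed law. Choosing $P^p_{\bar M}$ as that law bounds it by $\theta D(p)$.

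By (7), the expected regret in the episode exceeds $c$ times the expected fall in entropy by at least $\gamma\varepsilon-2C_0\varepsilon^2=\gamma\varepsilon/2$.

**Summation.** Let $u$ be the probability that all $K$ episodes are played before stopping. The entropy starts at $\log N$ and is zero after stopping, so its final expectation is at most $u\log N$. The answers account for at most $1/\varepsilon$ of the expected fall. Hence the expected regret against $I$ is at least
$$
c\Big((1-u)\log N-\frac1\varepsilon\Big)+uK\frac{\gamma\varepsilon}2 .
$$
This is at least $c\log N-c/\varepsilon$ when $K\ge2c\log N/(\gamma\varepsilon)$. Some fixed value of $I$ attains at least this average. ∎

For a fixed $I$, appending the flags to the first observation gives the stationary instance described in Section 5.2.

## Appendix C: Size of the Transfer Constant

### C.1 Upper Bound for Every $\alpha$

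Apply Lemma A.3 with the forecast $Q_{\bar M}$ and the comparator $\pi_M$. Then $p=\pi_{\bar M}$. Under $P^p_{\bar M}$, each forecast error has conditional mean zero, so $\mathbb E^p_{\bar M}Z=1$. The Donsker–Varadhan inequality gives
$$
\mathbb E_M^p\log Z\le\mathrm{KL}(P^p_M\|P^p_{\bar M})+\log\mathbb E^p_{\bar M}Z=\mathrm{KL}(P^p_M\|P^p_{\bar M}).
$$
Therefore $c^\star\le c_\alpha$.

### C.2 Lower Bound

Fix $0<v<w<1$, $\beta\in(0,1)$ and $H\ge2$. Let $E=e^{(1-v)/\alpha}$, and define $\lambda\in(0,1)$ by
$$
e^{(w-v)/\alpha}=1-\lambda+\lambda E .
$$

The states are *run*, *win* and *lose*, and the last two are absorbing. The episode starts in *run*, and $R=1$ if the state after the last action is *win*. The actions are *go* and *leave*. In *run* they behave as follows.

- In both environments, *leave* at step 1 wins with probability $v$ and otherwise loses. At later steps it wins surely.
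- In $\bar M$, *go* at a step $h<H$ stays in *run* with probability $v/w$ and otherwise loses. At step $H$ it wins with probability $v$ and otherwise loses.
- In $M$, *go* stays in *run* at steps $h<H$ and wins at step $H$.

In *run*, the prior plays *go* with probability $\beta$ at step 1 and $1-\lambda$ later. It is uniform in the absorbing states.

In $\bar M$, backward induction shows that *go* has value $v$ at every step. The state *run* has value $v$ at step 1 and $w$ later. Thus $\pi_{\bar M}$ plays *go* with probability $\beta$ at step 1, and later with probability
$$
\sigma=(1-\lambda)e^{-(w-v)/\alpha}<1 .
$$
In $M$, *go* has value 1, so $J_M^\star=v+\alpha\log(1+\beta(E-1))$.

Now run $\pi_{\bar M}$ in $M$. It plays *go* from *run* at step $h$ with probability $\beta\sigma^{h-1}$. These are the only moves at which the two environments differ. Writing $\Sigma=\sum_{j=0}^{H-2}\sigma^j$, the chain rule gives
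$$
\mathrm{KL}\big(P_M^{\pi_{\bar M}}\|P_{\bar M}^{\pi_{\bar M}}\big)=\beta\big[\Sigma\log(w/v)+\sigma^{H-1}\log(1/v)\big].
$$
By (3) with the forecast $Q_{\bar M}$, the regularized return equals $v_1+\sum_h(v_{h+1}-q_h)$. Hence
$$
J_M(\pi_{\bar M})=v+\beta\big[\Sigma(w-v)+\sigma^{H-1}(1-v)\big].
$$

Let $\beta\to0$ and then $H\to\infty$. Since $(E-1)(1-\sigma)=E(1-e^{-(w-v)/\alpha})$, the ratio in (2) tends to
$$
\frac{\alpha E\,(1-e^{-(w-v)/\alpha})-(w-v)}{\log(w/v)} .
$$
As $w\downarrow v$, this tends to $v(E-1)$. So $\bar c(\alpha)\ge v(e^{(1-v)/\alpha}-1)$.

### C.3 Upper Bound for a Strong Anchor

**Lemma C.1.** There are absolute constants $\alpha_0$ and $C$ such that $c^\star\le C/\alpha$ for every interface and all $\alpha\ge\alpha_0$.

*Proof.* Let $\mathrm{kl}$ be the divergence between Bernoulli laws. On the set $\{0\le v\le1,\ 0\le v+d\le1\}$, define
$$
G(d,v)=\mathrm{kl}\Big(a,\frac{1+v}3\Big),\qquad a=\frac{1+v+d}3 .
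$$
This function is smooth, and $G(0,v)=\partial_dG(0,v)=0$. So $|\partial_dG|\le C_1$ and $|\partial_vG|\le C_1d^2$ for an absolute constant $C_1$. Its Hessian in a direction $(\dot d,\dot v)$ is
$$
\frac1{9a}\Big(\dot d-\frac{d\,\dot v}{1+v}\Big)^2+\frac1{9(1-a)}\Big(\dot d+\frac{d\,\dot v}{2-v}\Big)^2 .
$$
The two linear forms in $(\dot d,\,d\dot v)$ are independent. By compactness, the Hessian is at least $\kappa(\dot d^2+d^2\dot v^2)$ for an absolute $\kappa>0$.

Change coordinates to $(e^{d/\alpha},e^{-v/\alpha})$, in which the domain is still convex. Along a straight line in these coordinates, $\ddot d=-\dot d^2/\alpha$ and $\ddot v=\dot v^2/\alpha$. The second derivative of $cG+d$ along the line is therefore at least
$$
c\Big(\kappa-\frac{C_1}\alpha\Big)(\dot d^2+d^2\dot v^2)-\frac{\dot d^2}\alpha .
$$
Take $\alpha\ge\alpha_0=2C_1/\kappa$ and $c=2/(\kappa\alpha)$. Then $cG+d$ is convex in the new coordinates.

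Now fix $M$ and $\bar M$. At $o_h$, let $v_h=V_{\bar M}$ and $d_h=V_M-V_{\bar M}$. At $(o_h,\omega_h)$, let $v_h'=Q_{\bar M}$ and $d_h'=Q_M-Q_{\bar M}$. Write $G_h=G(d_h,v_h)$ and $G'_h=G(d_h',v_h')$. Both terminal values equal $R$, so $G_{H+1}=0$.

When $\omega_h\sim\pi_{\bar M}$, the soft Bellman recursion gives $\mathbb Ee^{d_h'/\alpha}=e^{d_h/\alpha}$ and $\mathbb Ee^{-v_h'/\alpha}=e^{-v_h/\alpha}$. Jensen's inequality yields
$$
d_h-\mathbb E[d_h'\mid o_h]\le c\big(\mathbb E[G_h'\mid o_h]-G_h\big). \tag{8}
$$

For the environment's move, draw the next observation and then a coin with mean $(1+\text{next value})/3$. Do this once with the transitions and values of $M$, and once with those of $\bar M$. The divergence between the two coins is $G_h'$. The chain rule and data processing give
$$
G_h'\le\mathbb E_M[G_{h+1}\mid o_h,\omega_h]+\mathrm{KL}\big(M(\cdot\mid o_h,\omega_h)\,\|\,\bar M(\cdot\mid o_h,\omega_h)\big). \tag{9}
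$$

By (1), $J_M^\star-J_M(\pi_{\bar M})=\mathbb E_M^{\pi_{\bar M}}\sum_h(d_h-d_h')$. Apply (8) and (9), telescope, and use $G_1\ge0$. This bounds the numerator of (2) by $c$ times its denominator. ∎

### C.4 Proof of Theorem 4

Sections C.1 and C.2 prove the first display of the theorem.

For $\alpha\le1/2$, taking $v=\alpha$ gives
$$
\bar c(\alpha)\ge\alpha(e^{1/\alpha-1}-1)\ge(1-e^{-1})e^{-2}c_\alpha\ge c_\alpha/12 .
$$

For $\alpha\ge1/2$, taking $v=1/2$ gives $\bar c(\alpha)\ge1/(4\alpha)$. The matching upper bound is Lemma C.1 when $\alpha\ge\alpha_0$. When $1/2\le\alpha\le\alpha_0$, it follows from $c_\alpha\le e^3\alpha_0^2/\alpha$. ∎
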